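# Peaks of the condition number under augmentation of indefinite and saddle point matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golub, Greif, and Varah showed that the condition number of $A+wbb^T$ has at most one minimum in $w$ when $A$ is positive definite. We study how much of this survives without definiteness. For any symmetric $A$, on any interval where the matrix is nonsingular, there are at most two strict local minima, and two can occur. For a semidefinite update of rank $m$, a sublevel set in such an interval has at most $1+3m^2/2$ components. Augmented saddle point matrices with a semidefinite (1,1) block can have $m$ components. We also find how high their condition number can rise between two weights at which it is at most $K$. For a semidefinite block and ordered weights the sharp bound is $C_*K$, where $1.0005<C_*<1.0009$. For a general symmetric block it is $(\frac14+o(1))K^{4/3}$ with scalar weights and, if $m\ge2$, $(\frac14+o(1))K^{3/2}$ with matrix weights.

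**Key words.** saddle point matrices, augmented Lagrangian, condition number, low rank update, inertia

**AMS subject classifications.** 15A12, 15A18, 65F35

## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix, let $B$ be $n\times m$, and for a symmetric $m\times m$ weight $W$ put

$$
M(W)=A+BWB^T,\qquad \mathcal H(W)=\begin{pmatrix}M(W)&B\\ B^T&0\end{pmatrix}. \tag{1.1}
$$

We abbreviate $\mathcal H(\gamma I)$ to $\mathcal H(\gamma)$. Norms are spectral norms, and $\kappa(X)=\|X\|\,\|X^{-1}\|$.

Golub, Greif, and Varah [6] proposed choosing $W$ so that $\kappa(M(W))$ is small, and warned that the choice also affects $\kappa(\mathcal H(W))$. For a single weight they proved that $\kappa(A+wbb^T)$ is convex in $w>0$, and so has at most one minimum, if $A$ is positive definite with simple extreme eigenvalues [6, Theorem 3.4]. This does not cover an indefinite $A$, and it never covers $\mathcal H(W)$, which is indefinite by construction. We ask how many minima there can be in these cases, and how high the barriers between them are.

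We say that a continuous function $h$ has *at least $k$ peaks* on an interval if the interval contains points

$$
t_0<s_1<t_1<\dots<s_k<t_k\quad\text{with}\quad h(s_i)>\max\{h(t_{i-1}),h(t_i)\}. \tag{1.2}
$$

A function with no peak is quasiconvex. A function with at most one peak has at most two strict local minima.

The condition number is quasiconvex on the positive definite cone; see, e.g., [13]. Related work treats a different measure of conditioning [11], and low rank updates whose directions are free [8]. For saddle point matrices, Golub and Greif [5] studied the growth of $\kappa(\mathcal H(\gamma))$, and Estrin and Greif [2] analyzed the minimization of the condition number when $A$ has nullity $m$.

The closest earlier results on peaks come from the theory of quasiconformal mappings. Iwaniec [10] found that $\kappa$ can have a peak along a rank-1 line of general matrices of order $n\ge3$. Hashemi and Martin [9] constructed peaks whose relative height approaches $\sqrt2$. A theorem of Gehring and Iwaniec [4] gives a bound of order $K^{2-2/n}$ between two points of such a line at which $\kappa\le K$ and the determinants have the same sign. To our knowledge the number of peaks has not been bounded before, and their height has not been determined for (1.1).

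In section 2 we prove that a symmetric rank-1 update produces at most one peak on an interval of nonsingularity. For semidefinite updates of rank $m$ we bound the number of components of a sublevel set independently of $n$. Section 3 bounds the height of the peaks of $\kappa(\mathcal H(W))$. The examples in section 4 show that the rank-1 count is sharp, that the rank-$m$ count must grow with $m$, and that the height bounds have the best possible leading terms. Section 5 contains concluding remarks.

## 2. The number of peaks

Let $X(w)=A+wBB^T$ with $A$ symmetric and $B\neq0$, and write $\kappa(w)=\kappa(X(w))$. Throughout this section $\mathcal I$ is an interval on which $X(w)$ is nonsingular, so the inertia is constant on $\mathcal I$.

If $X(w)$ is positive definite, every set $\{w:\lambda_{\max}\le K\lambda_{\min}\}$ is an interval, because $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave. There is then no peak, and the same holds in the negative definite case. In the proofs below we therefore assume that $X(w)$ is indefinite.

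Let $p(w)\le P(w)$ be the smallest and largest positive eigenvalues of $X(w)$. Let $q(w)\le Q(w)$ be the smallest and largest moduli of its negative eigenvalues. Then $p,P$ are nondecreasing, $q,Q$ are nonincreasing, and

$$
\kappa=\max\{P/p,\ P/q,\ Q/p,\ Q/q\}.
$$

Call a point of $\mathcal I$ *positive* if $p<q$ and $Q<P$ there, and *negative* if both inequalities are reversed. Near a positive point, $\kappa=P/p$. Replacing $X(w)$ by $-X(-w)$ exchanges the two kinds of points.

**Lemma 2.1.** *If $t<s<t'$ lie in $\mathcal I$ and $\kappa(s)>\max\{\kappa(t),\kappa(t')\}$, then $s$ is positive or negative. The interval $\mathcal I$ cannot contain points of both kinds.*

*Proof.* By monotonicity, $(P/q)(s)\le\kappa(t')$ and $(Q/p)(s)\le\kappa(t)$. Hence one of $P/p$ and $Q/q$ strictly exceeds both of these ratios at $s$, which is the first claim.

Suppose $s$ is positive and $s'$ is negative. Since $P/Q$ is nondecreasing, $s'<s$. Since $p/q$ is nondecreasing, $s<s'$. This is impossible. ∎

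The inequalities (1.2) and nonsingularity on $[t_0,t_k]$ persist under small perturbations of $A$. When ruling out (1.2), we may thus assume that

$$
\text{no eigenvector of } A \text{ lies in the null space of } B^T. \tag{2.1}
$$

The same then holds for every $X(w)$. The eigenvalues can be arranged in analytic branches [12, Chap. II], with derivatives $\|B^Tu\|^2>0$, where $u$ is a unit eigenvector. In particular, $p$ is strictly increasing.

### 2.1. Updates of rank 1

**Theorem 2.2.** *Let $A$ be symmetric and let $A+wbb^T$ be nonsingular for $w\in\mathcal I$. Then $\kappa(A+wbb^T)$ has at most one peak on $\mathcal I$, and hence at most two strict local minima.*

*Proof.* Suppose (1.2) holds with $k=2$, and assume (2.1). All eigenvalues of $X(w)$ are then simple, since a multiple eigenvalue would have an eigenvector orthogonal to $b$.

Take $s_i$ to maximize $\kappa$ on $[t_{i-1},t_i]$. By Lemma 2.1 we may assume that both points are positive, so both are local maximizers of the analytic function $P/p$. Shift the parameter so that the two points are $0$ and $s\ne0$, with

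$$
K:=\kappa(0)\le\kappa(s).
$$

Let $\lambda_1>\dots>\lambda_n$ be the eigenvalues of $X(0)$, with unit eigenvectors $u_i$, and put $c_i=(b^Tu_i)^2>0$. Let $\lambda_j=p(0)$. Because $0$ is a positive point, we have $j\ge2$, $\lambda_1=K\lambda_j$, and

$$
\lambda_j<|\lambda_i|<\lambda_1\qquad(i\ne1,j). \tag{2.2}
$$

Define

$$
\varphi(z)=\sum_i\frac{c_i}{z-\lambda_i},\qquad \omega(z)=-z\varphi'(z)=\sum_i\frac{c_iz}{(z-\lambda_i)^2}.
$$

The derivative of $z/(z-\lambda)^2$ is $(\lambda^2-z^2)/(z-\lambda)^4$. By (2.2), therefore, $\omega$ increases on $(0,\lambda_j)$ and decreases on $(\lambda_1,\infty)$. The function $\varphi$ decreases on both intervals.

For $w\ne0$, the eigenvalues $\lambda(w)$ of $X(w)$ strictly interlace the $\lambda_i$ and solve the secular equation $\varphi(\lambda(w))=1/w$ [7, section 8.5.3]. Differentiation gives $\lambda'/\lambda=1/(w^2\omega(\lambda))$. At $w=0$ the derivatives of the eigenvalues are the $c_i$. Since $P/p$ is stationary at $0$ and at $s$, we obtain

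$$
c_1=Kc_j,\qquad \omega(p(s))=\omega(P(s)),\qquad \varphi(p(s))=\varphi(P(s)). \tag{2.3}
$$

Now consider

$$
\psi(z)=\varphi(z)-\varphi(Kz),\qquad\text{for which}\qquad z\psi'(z)=\omega(Kz)-\omega(z).
$$

By the first identity in (2.3), the terms $c_j/(z-\lambda_j)$ and $c_1/(Kz-\lambda_1)$ cancel. The remaining $2n-2$ poles are simple. By (2.2) they fall into three groups, listed from left to right:

1. the negative $\lambda_i$, with positive residues;
2. the points $\lambda_i/K\in(-\lambda_j,\lambda_j)$ for $i\ge2$, with negative residues;
3. the points $\lambda_{j-1},\dots,\lambda_1$, with positive residues.

The gap between the last two groups is $\mathcal G=(\lambda_2/K,\lambda_{j-1})$. It contains $\lambda_j$, and $\psi\to-\infty$ at both of its ends.

Fix a real number $c$. The function $\psi-c$ has at most $2n-2$ zeros, counted with multiplicity. It has a zero in each of the $2n-5$ gaps between neighboring poles of the same group. It thus has at most three zeros in $\mathcal G$. Their number is even, so it is at most two.

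Let $z_*$ maximize $\psi$ on $\mathcal G$. If $z\ne z_*$ were another stationary point in $\mathcal G$, then $\psi-\psi(z)$ would have a multiple zero at $z$ and a further zero at or beyond $z_*$. Consequently,

$$
\psi'(z)>0\ \text{ for } z<z_*,\qquad \psi'(z)<0\ \text{ for } z>z_*\qquad(z\in\mathcal G). \tag{2.4}
$$

For small $w>0$ we have $\lambda_1<P(w)\le Kp(w)$, because $0$ is a local maximizer. Hence $\psi(p(w))=\varphi(P(w))-\varphi(Kp(w))\ge0$. Letting $w\to0$ gives

$$
\psi(\lambda_j)\ge0. \tag{2.5}
$$

Suppose first that $s>0$, and take $z=p(s)\in(\lambda_j,\lambda_{j-1})$. Then $\lambda_1<Kz\le P(s)$, and (2.3) yields

$$
\psi(z)=\varphi(P(s))-\varphi(Kz)\le0,\qquad z\psi'(z)=\omega(Kz)-\omega(P(s))\ge0 .
$$

By (2.4), $\lambda_j<z\le z_*$. Thus $\psi(\lambda_j)<\psi(z)\le0$, contrary to (2.5).

Suppose next that $s<0$, and take $z=P(s)/K\in(\lambda_2/K,\lambda_j)$. Then $0<p(s)\le z$, and (2.3) yields

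$$
\psi(z)=\varphi(z)-\varphi(p(s))\le0,\qquad z\psi'(z)=\omega(p(s))-\omega(z)\le0 .
$$

Now $z_*\le z<\lambda_j$, and again $\psi(\lambda_j)<0$. ∎

### 2.2. Updates of rank $m$

For higher rank we count only the peaks that cross a given level. The proof eliminates $w$ by Kronecker products, as is customary for two-parameter eigenvalue problems [1].

**Theorem 2.3.** *Let $A$ be symmetric, let $B$ have rank $m$, and let $A+wBB^T$ be nonsingular for $w\in\mathcal I$. For every $K$, the set $\{w\in\mathcal I:\kappa(A+wBB^T)\le K\}$ has at most $1+3m^2/2$ connected components.*

*Proof.* We may assume that $B$ has exactly $m$ columns. If there are at least $k+1\ge2$ components, there are points as in (1.2) with $\kappa(t_i)\le K<\kappa(s_i)$.

Increase $K$ slightly, so that all these inequalities are strict and $K$ is not a ratio of two eigenvalues of $B^TB$. Assume (2.1), and shift the parameter so that $t_0=0$ and $X(0)=A$.

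By Lemma 2.1 we may take all $s_i$ to be positive points. Then $P-Kp$ vanishes at $2k$ points $w_1<\dots<w_{2k}$ of $(0,t_k)$. The numbers $z_r=p(w_r)$ are distinct and lie in $(p(0),p(t_k))$.

Introduce the symmetric pencil

$$
\mathcal L(z)=\begin{pmatrix}(A-zI)\otimes I_m&0&B\otimes I_m\\ 0&I_m\otimes(KzI-A)&I_m\otimes B\\ B^T\otimes I_m&I_m\otimes B^T&0\end{pmatrix}.
$$

Let $u$ and $v$ be eigenvectors of $X(w_r)$ for $z_r$ and $Kz_r$. Direct multiplication shows that

$$
\big(u\otimes B^Tv,\ \ -B^Tu\otimes v,\ \ w_r\,B^Tu\otimes B^Tv\big)
$$

is a null vector of $\mathcal L(z_r)$. It is nonzero by (2.1).

The leading block of $\mathcal L(z)$ of order $2nm$ has a determinant of degree $2nm$. As $z\to\infty$, its Schur complement is

$$
z^{-1}\big(B^TB\otimes I_m-K^{-1}I_m\otimes B^TB\big)+O(z^{-2}),
$$

and the matrix in parentheses is nonsingular. Hence $\det\mathcal L(z)$ has degree exactly $2nm-m^2$.

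We locate most of its zeros by inertia. If the $\lambda_i$ are the eigenvalues of $A$, the number of negative eigenvalues of the leading block is

$$
d(z)=m\big(\#\{i:\lambda_i<z\}+\#\{i:\lambda_i>Kz\}\big).
$$

By interlacing, $\mathcal L(z)$ has between $d(z)$ and $d(z)+m^2$ negative eigenvalues. Across a zero of $\det\mathcal L$, this count changes by at most the nullity, which is at most the multiplicity of the zero. Between two points $z,z'$ at which $\mathcal L$ is nonsingular there are therefore at least $|d(z)-d(z')|-m^2$ zeros, counted with multiplicity.

Let $n_-$ be the number of negative $\lambda_i$. Since $\kappa(A)<K$, we can choose $\zeta>0$ with $\zeta<|\lambda_i|<K\zeta$ for all $i$. Choose also $\zeta'\in(z_{2k},p(t_k))$. Both choices can be made so that $\mathcal L(\pm\zeta)$ and $\mathcal L(\zeta')$ are nonsingular.

The matrix $X(t_k)$ has exactly $n_-$ eigenvalues below $\zeta'$, so $A$ has at most $n_-+m$. It follows that

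$$
d(\pm\infty)=mn,\quad d(-\zeta)=m(n+n_-),\quad d(\zeta)=mn_-,\quad d(\zeta')\le m(n_-+m).
$$

The intervals $(-\infty,-\zeta)$, $(-\zeta,\zeta)$, and $(\zeta',\infty)$ together contain at least

$$
(mn_--m^2)+(mn-m^2)+\big(m(n-n_--m)-m^2\big)=2nm-4m^2
$$

zeros. At most $3m^2$ remain for $(\zeta,\zeta')$, which contains all the $z_r$. Thus $2k\le3m^2$. ∎

## 3. The height of the peaks for the saddle point matrix

From now on $\mathcal H=\mathcal H(0)$ is nonsingular. With $J=\binom{0}{I_m}$ we have $J^T\mathcal HJ=0$, and

$$
\mathcal H(W)=\mathcal H+\mathcal HJWJ^T\mathcal H,\qquad \mathcal H(W)^{-1}=\mathcal H^{-1}-JWJ^T. \tag{3.1}
$$

The second identity is known [3, Chap. 12], [5], and is checked by multiplying the two right-hand sides. Every $\mathcal H(W)$ is therefore nonsingular. Theorem 2.2 applies on the whole real line when one diagonal entry of $W$ varies, and Theorem 2.3 applies on the whole real line to $\mathcal H(\gamma)$.

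Given two symmetric weights $W_0,W_1$, we write

$$
W_t=(1-t)W_0+tW_1,\qquad K=\max\{\kappa(\mathcal H(W_0)),\kappa(\mathcal H(W_1))\}.
$$

### 3.1. A semidefinite block and ordered weights

For $0\le\xi\le\frac12$, put $\beta=\sqrt{1-\xi+\xi^2}$, and for $\beta\le\lambda\le1$ define

$$
\Delta(\xi,\lambda)=\frac{(1-\lambda)(\lambda-\beta)}{\beta}\left(1-\frac{\lambda}{(\lambda-\xi)(1+\beta-\xi)}\right),\qquad C_*=1+\max\Delta. \tag{3.2}
$$

**Proposition 3.1.** $\ 1+\frac1{1995}\le C_*\le1+\frac5{6144}$.

*Proof.* At $\xi=5/21$ we have $\beta=19/21$, and $\lambda=20/21$ gives $\Delta=\frac1{399}\cdot\frac15$.

For the upper bound, use $1-\beta^2=\xi(1-\xi)$ and $\beta\ge\sqrt3/2$. The first factor of $\Delta$ is at most

$$
\frac{(1-\beta)^2}{4\beta}=\frac{\xi^2(1-\xi)^2}{4\beta(1+\beta)^2}\le\frac{\xi^2(1-\xi)^2}{12}.
$$

Since $\lambda,\beta\le1$, the second factor is at most $(1-3\xi+\xi^2)/((1-\xi)(2-\xi))$. A positive value of $\Delta$ is thus at most $\xi^2(1-3\xi+\xi^2)/24$. On $[0,\frac12]$ this is largest at $\xi=\frac14$, where it equals $5/6144$. ∎

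The constant $C_*$ comes from a problem of order 2. For $x,\tau\ge0$ and real $y$, let

$$
g(\tau)=\left\|\begin{pmatrix}x&y\\ y&-\tau\end{pmatrix}\right\|=\frac{|x-\tau|+\sqrt{(x+\tau)^2+4y^2}}2. \tag{3.3}
$$

This function is nondecreasing for $\tau\ge x$, and for all $\tau\ge0$ if $y=0$. If $y\ne0$, it is strictly decreasing on $[0,x]$, where it is the larger eigenvalue and satisfies $(g-x)(g+\tau)=y^2$.

**Lemma 3.2.** *Let $y\ne0$, $0\le\tau_0<\tau_1\le x$, $0<\theta<1$, and $\tau=(1-\theta)\tau_0+\theta\tau_1$. Put*

$$
\Gamma=g(\tau)\left(\frac{1-\theta}{g(\tau_0)}+\frac{\theta}{g(\tau_1)}\right).
$$

*Then $\Gamma\le C_*$, with equality for some $x,y,\theta$ when $\tau_0=0$ and $\tau_1=x$. Moreover, $\Gamma>1$ whenever $(g(\tau_1)-x)^3>xy^2$.*

*Proof.* Write $\alpha=g(\tau_0)$, $\lambda=g(\tau)$, and $\beta=g(\tau_1)$, so that $\alpha>\lambda>\beta>x$. Let $D(a,c)=1+y^2/((a-x)(c-x))$. The relation $\tau=y^2/(g-x)-g$ gives

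$$
\theta=\frac{(\alpha-\lambda)D(\alpha,\lambda)}{(\alpha-\beta)D(\alpha,\beta)},\qquad 1-\theta=\frac{(\lambda-\beta)D(\lambda,\beta)}{(\alpha-\beta)D(\alpha,\beta)}.
$$

Substituting these into $\Gamma-1=\theta(\lambda-\beta)/\beta-(1-\theta)(\alpha-\lambda)/\alpha$, we find

$$
\begin{aligned}
\Gamma-1&=\frac{(\alpha-\lambda)(\lambda-\beta)}{\alpha\beta}\cdot\frac{\alpha D(\alpha,\lambda)-\beta D(\lambda,\beta)}{(\alpha-\beta)D(\alpha,\beta)}\\
&=\frac{(\alpha-\lambda)(\lambda-\beta)}{\alpha\beta}\left(1-\frac{\lambda}{\lambda-x}\cdot\frac{y^2}{(\alpha-x)(\beta-x)+y^2}\right).
\end{aligned} \tag{3.4}
$$

The last factor is positive exactly when $(\alpha-x)(\lambda-x)(\beta-x)>xy^2$. This proves the final claim.

Scale so that $\alpha=1$. The conditions $\tau_0\ge0$ and $\tau_1\le x$ give $1-x\le y^2\le\beta^2-x^2$. Hence $x(1-x)\ge1-\beta^2$, and $x\ge\xi$, where $\xi\in(0,\frac12]$ solves $\xi(1-\xi)=1-\beta^2$.

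Since $y^2\ge1-x$, the last factor of (3.4) is at most

$$
1-\frac{\lambda}{(\lambda-x)(1+\beta-x)}.
$$

This expression decreases in $x$, so $\Gamma-1\le\Delta(\xi,\lambda)$. Equality holds for $x=\xi$, $y^2=1-\xi$, $\tau_0=0$, and $\tau_1=x$. In that case $\lambda$ takes every value in $(\beta,1)$ as $\theta$ varies, so the positive maximum of $\Delta$ is attained. ∎

**Theorem 3.3.** *If $M(W_0)$ and $W_1-W_0$ are positive semidefinite, then*

$$
\kappa(\mathcal H(W_t))\le C_*K\qquad(0\le t\le1).
$$

*No smaller constant is valid, even for scalar weights with $m=2$.*

*Proof.* Sharpness is shown in Example 4.2.

Let $f(s)=\|\mathcal H(W_s)\|$, a convex function on $[0,1]$. Changing the sign of the second block of a vector shows that a saddle point matrix with a semidefinite (1,1) block has norm equal to its largest eigenvalue. Hence $f$ is nondecreasing.

By (3.1),

$$
\mathcal H(W_s)^{-1}=\begin{pmatrix}F&Y\\ Y^T&-T_s\end{pmatrix},\qquad T_s=T_0+s(W_1-W_0).
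$$

With $M=M(W_0)$, we have $B^TF=0$, $B^TY=I$, $MF+BY^T=I$, and $MY=BT_0$. Thus $F=FMF$ and $T_0=Y^TMY$ are positive semidefinite.

Fix $t\in(0,1)$ and an eigenvector of $\mathcal H(W_t)^{-1}$ for an eigenvalue of largest modulus. Choose unit vectors $u,v$ such that the span of $(u,0)$ and $(0,v)$ contains it. The compression of $\mathcal H(W_s)^{-1}$ to this span is the matrix in (3.3), with

$$
x=u^TFu\ge0,\qquad y=u^TYv,\qquad \tau_s=v^TT_sv\ge0 .
$$

Here $\tau_s$ is affine and nondecreasing in $s$. We have $\kappa(\mathcal H(W_s))\ge f(s)g(\tau_s)$, with equality at $s=t$.

If $y=0$, $\tau_t\ge x$, or $\tau_0=\tau_1$, then $f(t)g(\tau_t)\le f(1)g(\tau_1)\le K$.

Otherwise, let $r\in(t,1]$ be the largest parameter with $\tau_r\le x$. Either $r=1$ or $\tau_r=x$, and in both cases $f(r)g(\tau_r)\le f(1)g(\tau_1)\le K$. With $\theta=t/r$, convexity and Lemma 3.2 give

$$
f(t)g(\tau_t)\le K\,g(\tau_t)\left(\frac{1-\theta}{g(\tau_0)}+\frac\theta{g(\tau_r)}\right)\le C_*K.\qquad∎
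$$

### 3.2. General blocks and weights

If either hypothesis of Theorem 3.3 is dropped, no constant factor suffices. The following bounds take its place.

**Theorem 3.4.** *Let $A,W_0,W_1$ be symmetric and let $0\le t\le1$.*

(a) *We always have $\kappa(\mathcal H(W_t))\le K+\frac14K\sqrt{K+1}$.*

(b) *If $W_1-W_0$ is a multiple of the identity, then $\kappa(\mathcal H(W_t))\le\frac54K+\frac14K^{4/3}$.*

*As $K\to\infty$, the leading term in* (a) *is sharp for every $m\ge2$, and the leading term in* (b) *is sharp for every $m\ge1$.*

*Proof.* Sharpness is shown in Examples 4.1 and 4.3.

For $i=0,1$, let $H_i=\mathcal H(W_i)$, $a_i=\|H_i\|$, and $c_i=\|H_i^{-1}\|$. After exchanging the endpoints if necessary, $\eta:=a_0c_1\le a_1c_0=:\rho K$. Since $\eta\rho K=a_0c_0a_1c_1\le K^2$, we have $\eta\le K$ and $\eta\le K/\rho$.

By (3.1), both the matrix and its inverse are affine in $t$. Therefore

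$$
\kappa(\mathcal H(W_t))\le\big((1-t)a_0+ta_1\big)\big((1-t)c_0+tc_1\big)\le K+\tfrac14K\max\{\rho-1,0\}. \tag{3.5}
$$

(a) From (3.1) we get $H_1=2H_0-H_0H_1^{-1}H_0$, so $a_1\le a_0(2+\eta)$. Multiplication by $c_0$ gives $\rho\le2+K/\rho$, that is, $\rho\le1+\sqrt{K+1}$. Insert this in (3.5).

(b) Let $W_1-W_0=\delta I$. As in [6, Proposition 2.1],

$$
H_1^{-1}H_0=\begin{pmatrix}I&0\\-\delta B^T&I\end{pmatrix},
$$

so $|\delta|\,\|B\|\le\eta$. Also $|a_1-a_0|\le|\delta|\,\|B\|^2$ and $|c_0-c_1|\le|\delta|$. Hence

$$
(\rho-2)K\le(a_1-a_0)(c_0-c_1)\le\delta^2\|B\|^2\le K^2/\rho^2 .
$$

It follows that $\rho\le2+K^{1/3}$, and (3.5) completes the proof. ∎

## 4. Examples

We repeatedly bound the norm of a symmetric matrix from above by its largest absolute row sum, and from below by the modulus of an entry.

**Example 4.1** (two minima). For $R\ge1$, take $A=\begin{pmatrix}0&R\\R&1\end{pmatrix}$ and $B=(1,0)^T$. Then

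$$
\mathcal H(\gamma)=\begin{pmatrix}\gamma&R&1\\R&1&0\\1&0&0\end{pmatrix},\qquad
\mathcal H(\gamma)^{-1}=\begin{pmatrix}0&0&1\\0&1&-R\\1&-R&R^2-\gamma\end{pmatrix}.
$$

At $\gamma=0$ and $\gamma=R^2$ the condition number is at most $K=(R+1)(R^2+R+1)$. At $\gamma=R^2/2$ it is at least

$$
R^4/4=(\tfrac14-o(1))K^{4/3}.
$$

Direct sums of $m$ copies give the sharpness in Theorem 3.4(b).

For $R=10$ the two bounds are $1221$ and $2500$. The condition number tends to infinity with $|\gamma|$, so it has a local minimum on each side of $\gamma=50$. These minima are strict. Indeed, (2.1) holds with $b=e_1$, so the eigenvalues are simple and analytic in $\gamma$. They behave like $\gamma$, $1$, and $-1/\gamma$ as $\gamma\to\infty$, so no ratio of two of them is constant on an interval.

Since $\mathcal H(\gamma)=\mathcal H(0)+\gamma e_1e_1^T$, Theorem 2.2 is sharp already for a matrix of order 3 with one negative eigenvalue.

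**Example 4.2** (many minima with a semidefinite block). For $x,y,\sigma>0$, let $A=x^{-1}vv^T$ with $v=(1,-\sigma y)^T$, and let $B=(0,\sigma)^T$. Then

$$
\mathcal H(\gamma)=\begin{pmatrix}1/x&-\sigma y/x&0\\-\sigma y/x&\sigma^2(\gamma+y^2/x)&\sigma\\0&\sigma&0\end{pmatrix},\qquad
\mathcal H(\gamma)^{-1}=\begin{pmatrix}x&0&y\\0&0&1/\sigma\\y&1/\sigma&-\gamma\end{pmatrix}. \tag{4.1}
$$

As $\sigma\to\infty$, we have $\|\mathcal H(\gamma)\|/\sigma^2\to\gamma+y^2/x$ and $\|\mathcal H(\gamma)^{-1}\|\to g(\gamma)$, with $g$ as in (3.3).

Fix $x,y>0$ and a function $f(\gamma)=\max_{1\le i\le k}(\mu_i+\nu_i\gamma)$ with all $\mu_i,\nu_i>0$. We form a direct sum of $k+1$ blocks (4.1), depending on a large number $L$.

- Block $0$ has parameters $(x,y,\sqrt L)$.
- Block $i\ge1$ has parameters $(x_i,y_i,L\sqrt{\nu_i})$, where $y_i^2/x_i=\mu_i/\nu_i$. The numbers $x_i,y_i$ are fixed and so small that $x_i+y_i<\sqrt{x^2+y^2}-x$.

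The result has $m=k+1$ and $n=2m$, and its matrix $A$ is positive semidefinite.

For $0\le\gamma\le x$ and $i\ge1$, the limiting norm of the inverse of block $i$ is at most

$$
\gamma+x_i+y_i<\sqrt{x^2+y^2}\le g(\gamma).
$$

So block $0$ determines the norm of the inverse. Its own norm is only $O(L)$, so the other blocks determine the norm of the matrix. Consequently,

$$
\lim_{L\to\infty}L^{-2}\kappa(\mathcal H(\gamma))=f(\gamma)g(\gamma)\qquad(0\le\gamma\le x). \tag{4.2}
$$

First take the extremal $x,y$ of Lemma 3.2, and let $f$ be the chord of $1/g$ over $[0,x]$. Its slope and intercept are positive. The product $fg$ equals $1$ at both ends and attains $C_*$ in between. By (4.2), Theorem 3.3 is sharp for $m=2$.

Next take $x=5$ and $y^2=336$. Then $g$ decreases from $21$ to $19$ on $[0,5]$. Since $14^3>5\cdot336$, Lemma 3.2 shows that $1/g$ is strictly convex there.

Let $f$ be the piecewise linear interpolant of $1/g$ at $m\ge2$ equally spaced nodes, including $0$ and $5$. It is the maximum of $m-1$ affine functions. Because $|g'|\le1$, their slopes lie in $(0,1/361]$, and their intercepts are at least $1/21-5/361>0$.

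The product $fg$ equals $1$ at the nodes and exceeds $1$ between them. For large $L$, therefore, a sublevel set of $\kappa(\mathcal H(\gamma))$ has at least $m$ components. This happens with a semidefinite $A$ and weights $\gamma I$, $\gamma\ge0$, which is the basic setting of [6].

**Example 4.3** (matrix weights). For $r\ge1$, let $n=m=2$ and

$$
A=0,\quad B=\operatorname{diag}(r,1),\quad W_0=\operatorname{diag}(1,0),\quad W_1=\operatorname{diag}(0,r).
$$

Up to a permutation,

$$
\mathcal H(W_t)=\begin{pmatrix}(1-t)r^2&r\\r&0\end{pmatrix}\oplus\begin{pmatrix}tr&1\\1&0\end{pmatrix},\qquad
\mathcal H(W_t)^{-1}=\begin{pmatrix}0&1/r\\1/r&t-1\end{pmatrix}\oplus\begin{pmatrix}0&1\\1&-tr\end{pmatrix}.
$$

The condition number is at most $K=(r+1)^2$ at $t=0$ and $t=1$. At $t=\frac12$ it is at least $r^3/4=(\sqrt K-1)^3/4$. Repeating a block gives the sharpness in Theorem 3.4(a) for every $m\ge2$.

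Here $A$ is semidefinite, but the weights are not ordered. The same singular values arise from $A=\operatorname{diag}(-r^2,0)$, $W_0=0$, and $W_1=\operatorname{diag}(1,r)$, where the weights are ordered but $A$ is not semidefinite. Thus neither hypothesis of Theorem 3.3 can be omitted.

## 5. Conclusions

The uniqueness theorem of [6] extends to indefinite matrices at the price of exactly one more minimum on an interval of nonsingularity. For the saddle point matrix with a semidefinite (1,1) block and a scalar weight, the number of minima can grow with the number of constraints, yet no barrier between them is as high as 0.09 percent. With an indefinite block, or with diagonal weights that are not ordered, the barriers can grow like a higher power of the condition number, and Theorem 3.4 gives the exact leading terms.

Two questions remain open. The largest possible number of components in Theorem 2.3 lies between $m$ and $1+3m^2/2$, and we do not know its order of growth. For $m\ge2$ we also do not know whether the total number of local minima, over all levels, can be bounded in terms of $m$ alone.

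## References

[1] F. V. Atkinson, *Multiparameter Eigenvalue Problems*, Academic Press, New York, 1972.

[2] R. Estrin and C. Greif, *Towards an optimal condition number of certain augmented Lagrangian-type saddle-point matrices*, Numer. Linear Algebra Appl., 23 (2016), pp. 693–705.

[3] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, UK, 1987.

[4] F. W. Gehring and T. Iwaniec, *The limit of mappings with finite distortion*, Ann. Acad. Sci. Fenn. Math., 24 (1999), pp. 253–264.

[5] G. H. Golub and C. Greif, *On solving block-structured indefinite linear systems*, SIAM J. Sci. Comput., 24 (2003), pp. 2076–2092.

[6] G. H. Golub, C. Greif, and J. M. Varah, *An algebraic analysis of a block diagonal preconditioner for saddle point systems*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 779–792.

[7] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., Johns Hopkins University Press, Baltimore, MD, 1996.

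[8] C. Greif and J. M. Varah, *Minimizing the condition number for small rank modifications*, SIAM J. Matrix Anal. Appl., 29 (2006), pp. 82–97.

[9] S. M. Hashemi and G. J. Martin, *The generic failure of lower-semicontinuity for the linear distortion functional*, arXiv:2302.01446, 2023.

[10] T. Iwaniec, *The failure of lower semicontinuity for the linear dilatation*, Bull. London Math. Soc., 30 (1998), pp. 55–61.

[11] W. L. Jung, D. Torregrosa-Belén, and H. Wolkowicz, *The ω-condition number: Applications to optimal preconditioning and low rank generalized Jacobian updating*, arXiv:2308.13195, 2023.

[12] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer-Verlag, Berlin, 1976.

[13] P. Maréchal and J. J. Ye, *Optimizing condition numbers*, SIAM J. Optim., 20 (2009), pp. 935–947.
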